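# Collaborative Clustering: A Short Analysis of SplitSpec

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative clustering, items must be classified from sparse ratings given by users of unknown types. Ok, Yun, Proutiere and Mochaourab showed that their SplitSpec algorithm solves this problem with an order-optimal number of ratings. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The main difficulty is to bound the spectral noise of a sparse graph with dependent edges. We do so by giving the edges random signs and dividing the characteristic polynomial by the matching polynomial, which leaves only a count of disjoint unions of cycles. This one bound then controls both the spectral step and the improvement step.

**Keywords:** Collaborative clustering, spectral method, matching polynomial

## 1. Introduction

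Suppose that many users each rate a few items, and that the law of a rating depends only on the type of the user and the cluster of the item. The data may say almost nothing about an individual user and still determine the item clusters. Ok et al. (2017) showed that order $n\log(n/s)$ ratings are needed to classify all but $s$ of $n$ items, and that the SplitSpec algorithm succeeds with this order of ratings.

The guarantee for SplitSpec is the technical core of their paper. The algorithm turns ratings into a graph on the items, and edges that come from the same user are dependent. The original analysis compares this graph with two auxiliary random models. It then adapts a net argument and imports several further estimates from work on the stochastic block model. This paper gives a direct proof that uses none of these estimates.

### 1.1. Model and Objectives

Each item $v\in\mathcal V=[n]$ independently receives a label $\sigma(v)\in[K]$, equal to $i$ with probability $\alpha_i>0$. Here $K\ge2$. Write $\mathcal V_i=\sigma^{-1}(i)$ and $n_i=|\mathcal V_i|$. Each of $m$ users independently has type $\ell\in[L]$ with probability $\beta_\ell>0$.

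**Ratings.** Each user is independently assigned a uniformly random set of $w$ items, and rates each of them independently with probability $q$. Given the types and labels, ratings are independent, and a rating of an item of $\mathcal V_i$ by a user of type $\ell$ is positive with probability $p_{\ell i}$. The parameters $\alpha,\beta,p$ are fixed, while $m,w,q$ may depend on $n$. We use two assumptions.

- **(A1)** For some $\eta\ge1$ and all $\ell,i,j$, we have $p_{\ell i}\le\eta p_{\ell j}$ and $1-p_{\ell i}\le\eta(1-p_{\ell j})$.
- **(S)** For all $i\ne j$, there is a type $\ell$ with $p_{\ell i}\ne p_{\ell j}$.

By (A1), every nonconstant row of $p$ has all its entries in $(0,1)$. In place of (S), Ok et al. assume that their inter-cluster divergence $D(\mathcal M)$ is positive. If two columns of $p$ coincide, the two clusters generate identical rating laws, and this divergence is zero by definition. Their assumption therefore implies (S).

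**Performance.** Misclassified items are counted after the best permutation of the estimated labels. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. All constants, including those in $O,\Omega,\Theta$, depend only on $\alpha,\beta,p$.

### 1.2. Main Results

**Theorem 1** (Ok et al., 2017, Theorems 3 and 7) *Assume (A1), (S), $w\ge2$, $wq=o(\sqrt n)$ and $(wq)^2m=o(n^2)$. There is a constant $C$ such that, for every positive $s=o(n)$, if*
$$
mwq\,(1\wedge wq)\ \ge\ Cn\log(n/s),
$$
*then w.h.p. SplitSpec misclassifies fewer than $s$ items.*

The case $wq\ge1$ is their Theorem 3. Taking $s=1$ gives exact recovery. Three observations shorten the proof.

1. Once the clusters of the ends of all edges are revealed, each user simply samples items without replacement. Continuing this sampling gives every edge an exchangeable twin. This supplies independent signs for the edges, although the edges themselves are dependent.
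2. The norm of a randomly signed graph is bounded by a sum over disjoint unions of cycles (Lemma 6). A one-line count bounds the expectation of this sum. No net, discrepancy estimate or division into light and heavy pairs is needed.
3. In the improvement step, we can afford to count every atypical item and all its neighbors as errors. The remaining errors contract by the same norm bound, so no recursively defined core is needed.

**Tools.** Besides the Markov, Chebyshev and Cauchy–Schwarz inequalities, we use Parseval's identity, the optimality of the truncated singular value decomposition, the inequality $\mathrm{KL}(a\|b)\ge\sum_j(\sqrt{a_j}-\sqrt{b_j})^2$, and Chernoff's bound. The last states that a sum $X$ of independent variables in $[0,b]$ satisfies
$$
\mathbb P\{|X-\mathbb EX|\ge x\}\le2\exp\Big(-\frac{x^2}{b(2\mathbb EX+x)}\Big).
$$

## 2. Related Work

The only earlier proof of Theorem 1 that we know is that of Ok et al. (2017). Its spectral estimate follows the method of light and heavy pairs (Friedman et al., 1989; Feige and Ofek, 2005), with the heavy pairs handled by a lemma of Yun and Proutiere (2014). It relies on Yun and Proutiere (2016) for the rounding step, the improvement step and the size of the core. More recently, Zhou and Zhu (2026) developed the light and heavy method for entries obeying a Poisson-type exponential moment bound. Zhou (2026) obtained sharp error rates for another spectral algorithm by leave-one-out arguments, assuming independent edges and a well-conditioned block matrix. Neither of those two assumptions is available here.

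Our spectral estimate belongs to a different line of work. Bordenave et al. (2022) and Coste (2023) control the spectral radius of a non-Hermitian random matrix through its characteristic polynomial. The closest work is that of Mohanty and Rajaraman (2025), who bound the squared spectral radius by the mean square of $\det(I-zH)$ on a circle. For symmetric matrices they pass to the nonbacktracking matrix. Their Remark 2.3 suggests multiplying the determinant by a suitable zero-free function, a device that Koehler and Leung (2026) also use for permanents.

We take this function to be the reciprocal of the matching polynomial, which avoids nonbacktracking matrices. The ingredients of this choice are classical. The matching polynomial is the expected characteristic polynomial of a random signing (Godsil and Gutman, 1981). The induction that makes it zero-free is due to Heilmann and Lieb (1972), and the cycle expansion of the determinant goes back to Harary (1962). We prove what we use.

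The other steps adapt familiar ideas. Symmetrization with a second sample comes from empirical process theory (Giné and Zinn, 1984). Normalizing by the degree plus the average degree appears in Le et al. (2017) and Hsieh et al. (2023). Our rounding argument follows the pattern of Coja-Oghlan (2010), Lei and Rinaldo (2015) and Yun and Proutiere (2016). Bounding the error of an iteration by an oracle error plus a contracting term is the approach of Lu and Zhou (2016) and Gao and Zhang (2022).

## 3. The SplitSpec Algorithm

This section recalls the algorithm, states what each part achieves, and deduces Theorem 1. The appendices prove the four intermediate statements. Throughout, we work under the hypotheses of Theorem 1 and set
$$
d=\frac{mwq(1\wedge wq)}n,\qquad \bar h=1\vee wq .
$$
Whatever the value of $C>0$, these hypotheses give
$$
d\to\infty,\qquad \bar h=o(\sqrt n),\qquad d\bar h=\frac{(wq)^2m}{n}=o(n),\qquad d=o(m). \tag{1}
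$$

### 3.1. Graph Construction (the Split step)

Let $\tilde q$ be the number of positive ratings divided by $mw$. Put $\gamma=w\wedge\lfloor2/\tilde q\rfloor$ and $h=\lfloor w/\gamma\rfloor$. From the items assigned to each user, the algorithm forms $h$ random disjoint groups of size $\gamma$. A group with exactly two positively rated items produces an edge between them. Thus the edges of one user form a matching of size at most $h$.

Let $A$ be the adjacency matrix of the resulting multigraph. Write
$$
A(S,T)=\sum_{v\in S,\,v'\in T}A_{vv'},\qquad \deg v=A(v,\mathcal V),\qquad \tilde p=\frac{A(\mathcal V,\mathcal V)}{n(n-1)},
$$
and define the block averages
$$
\rho_{ij}=\frac{A(\mathcal V_i,\mathcal V_j)}{n_in_j},\qquad \lambda_{ij}=n_j\rho_{ij},\qquad M_{vv'}=\rho_{\sigma(v)\sigma(v')}.
$$
The matrix $M$ has rank at most $K$. A set used as a subscript denotes a principal submatrix, and $\|\cdot\|$ is the Euclidean or operator norm.

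**The skeleton.** List the items of each user in a uniformly random order, and take the groups to be consecutive blocks of the list. The *skeleton* records $\sigma$ and, for each position of each list, the cluster of its item and whether it was rated positively. It determines $\gamma$, $h$, the number $N$ of edges, and the user and end clusters of every edge. In particular, it determines $M$ and $\tilde p$.

The law of the ratings depends on items only through their clusters. Hence:

> Given the skeleton, users are independent, and each user draws the ends of its edges uniformly without replacement from the prescribed clusters.

**Lemma 2** *W.h.p., the skeleton satisfies $h=O(\bar h)$ and, for all $i,j$,*
$$
n_i\ge\alpha_in/2,\qquad \rho_{ij}=\Theta(d/n),\qquad \rho_{ii}+\rho_{jj}-2\rho_{ij}=\Omega(d/n)\ \text{ if } i\ne j .
$$

From now on, except in Appendix A, probabilities and expectations are conditional on such a skeleton. All estimates are uniform in its choice. Note that $N=\Theta(nd)$ and $n\tilde p=\Theta(d)$.

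### 3.2. Spectral Partition (the Spec step)

**1. Trimming.** The algorithm removes the $\lfloor n\exp(-n\tilde p)\rfloor=o(n)$ items of largest degree. Let $\Gamma$ be the set that remains.

For $v\in\mathcal V_i$, both $A(v,\mathcal V_j)$ and $\deg v$ are sums of independent Bernoulli variables, one for each user. By symmetry, their means are $\lambda_{ij}$ and $\sum_j\lambda_{ij}$, both $\Theta(d)$. So, for a large enough constant $C_0$,
$$
\mathbb E(\deg v)^2=O(d^2),\qquad \mathbb P\{\deg v>C_0d\}\le\exp(-2n\tilde p). \tag{2}
$$
Put $\Lambda=\{v:\deg v\le C_0d\}$. By Markov's inequality, w.h.p. $|\mathcal V\setminus\Lambda|\le n\exp(-n\tilde p)$, and then $\Gamma\subseteq\Lambda$. The following is our main estimate.

**Proposition 3** $\ \mathbb E\|(A-M)_\Lambda\|=O(\sqrt d)$.

**2. Spectral decomposition.** Let $\hat A$ be the rank-$K$ truncated singular value decomposition of $A_\Gamma$, with columns $\hat A_v$. The algorithm makes one run for each $t=1,\dots,\lfloor\log n\rfloor$. In run $t$, the *ball* of $v\in\Gamma$ is
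$$
\{v'\in\Gamma:\|\hat A_{v'}-\hat A_v\|^2\le t\tilde p/100\}.
$$
For $k=1,\dots,K$, the run picks a ball with the most items not yet covered. These items form the class $T_k$, and the mean of their columns is its center $\xi_k$ (arbitrary if $T_k$ is empty). Each remaining item of $\Gamma$ then joins the class with the nearest center.

The *cost* of a run is the sum of the squared distances from the columns to their centers. The classes $\mathcal S_1,\dots,\mathcal S_K$ of the cheapest run are kept.

**Proposition 4** *W.h.p., after a permutation of the classes, all but $o(n)$ items $v\in\mathcal V$ belong to $\mathcal S_{\sigma(v)}$.*

**3. Successive improvements.** For $k,j\in[K]$ and $x\in\mathbb R^K$, set
$$
\hat p(k,j)=\frac{A(\mathcal S_k,\mathcal S_j)}{m|\mathcal S_k|},\qquad \hat p(k,0)=1-\sum_{j=1}^K\hat p(k,j),
$$
$$
\mathcal L_k(x)=m\log\hat p(k,0)+\sum_{j=1}^Kx_j\log\frac{\hat p(k,j)}{\hat p(k,0)}.
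$$
Start from $\mathcal S^{(0)}_k=\mathcal S_k$. In round $t$, each $v\in\mathcal V$ joins a class $\mathcal S_k^{(t)}$ whose index maximizes $\mathcal L_k(x)$, where $x_j=A(v,\mathcal S_j^{(t-1)})$. The output is the partition after $\lfloor\log n\rfloor$ rounds. Our analysis allows any rule for breaking ties.

**Proposition 5** *There is a constant $c>0$ such that w.h.p. the output misclassifies at most $n\exp(-cd)$ items.*

### 3.3. Proof of Theorem 1

By Lemma 2, the conclusion of Proposition 5 also holds unconditionally. Take $C=2/c$. Then $cd\ge2\log(n/s)$, so $n\exp(-cd)\le s^2/n<s$ for large $n$. ∎

## 4. Conclusion

The guarantee for SplitSpec follows from one norm estimate in expectation and from Chernoff bounds at individual items. Dependence between edges causes little difficulty, because exchangeability supplies independent signs and the cycle count needs only upper bounds on probabilities. Like the original analysis, ours determines the sample complexity up to a constant factor. It does not identify the best constant.

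## Appendix A. Proof of Lemma 2

W.h.p. $n_i\ge\alpha_in/2$ for all $i$. Condition on such a labeling $\sigma$, so that users are independent.

**The group size.** We have $\mathbb E\tilde q=\Theta(q)$. The number of positive ratings of one user has second moment at most $wq+(wq)^2$, so
$$
\operatorname{Var}\tilde q\le q^2\Big(\frac1{mwq}+\frac1m\Big)=o(q^2).
$$
Thus w.h.p. $\tilde q=\Theta(q)$. Since also $\tilde q\le1$, w.h.p. $\gamma$ lies in a deterministic set of integers $g\in[2,w]$ with $gq=\Theta(1\wedge wq)$. This gives $h=O(\bar h)$. Because $\gamma$ depends on the data, we analyze the Split step with each fixed group size $g$ in this set, and then take a union bound.

**The means.** A given group produces the edge $\{v,v'\}$ with probability
$$
\frac{g(g-1)}{n(n-1)}\,q^2\sum_\ell\beta_\ell\,p_{\ell\sigma(v)}\,p_{\ell\sigma(v')}\,Q_\ell(v,v'),
\qquad Q_\ell(v,v')=\mathbb E\prod_{x\in U}(1-qp_{\ell\sigma(x)}),
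$$
where $U$ is a uniform $(g-2)$-subset of $\mathcal V\setminus\{v,v'\}$.

Changing the pair $\{v,v'\}$ replaces at most two items of the population from which $U$ is drawn. Each is sampled with probability at most $g/n$, and its replacement changes the product by at most $q$. Hence $Q_\ell(v,v')=Q_\ell+O(1/n)$, where $Q_\ell=Q_\ell(1,2)$. If row $\ell$ of $p$ is nonconstant, the inequality $1-qx\ge(1-x)^q$ on $[0,1]$ gives
$$
Q_\ell\ge(1-\max_ip_{\ell i})^{gq}=\Omega(1).
$$
Summing over the $m\lfloor w/g\rfloor$ groups, we obtain
$$
\mathbb E\rho_{ij}=\kappa\Big(\sum_\ell\beta_\ell Q_\ell\,p_{\ell i}p_{\ell j}+O(1/n)\Big),\qquad
\kappa=m\Big\lfloor\frac wg\Big\rfloor\frac{g(g-1)q^2}{n(n-1)}=\Theta(d/n).
$$
By (A1) and (S), it follows that $\mathbb E\rho_{ij}=\Theta(d/n)$ and, for $i\ne j$,
$$
\mathbb E[\rho_{ii}+\rho_{jj}-2\rho_{ij}]=\kappa\Big(\sum_\ell\beta_\ell Q_\ell(p_{\ell i}-p_{\ell j})^2+O(1/n)\Big)=\Omega(d/n).
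$$

**Concentration.** The count $A(\mathcal V_i,\mathcal V_j)$ has mean $\Theta(nd)$ and is a sum of independent nonnegative terms of size $O(\bar h)=o(\sqrt n)$. By Chernoff's bound, its relative error exceeds $n^{-1/8}$ with probability at most $2\exp(-\Omega(n^{1/4}))$. A union bound over $i$, $j$ and the at most $n$ values of $g$ finishes the proof. ∎

## Appendix B. Proof of Proposition 3

For an edge $e$ with ends $v\ne v'$, let $Y_e$ be the matrix with ones at $(v,v')$ and $(v',v)$ and zeros elsewhere. Call a set $F$ of edges *2-regular* if every vertex meets zero or two of its edges. Such a set is a union of vertex-disjoint cycles, where two parallel edges count as a cycle. The empty set is allowed. The next lemma is proved in Appendix B.1.

**Lemma 6** *Give the edges of a finite loopless multigraph real weights $b_e$ such that $\sum_{e\ni v}b_e^2\le1/4$ at every vertex $v$. If the $\epsilon_e$ are independent uniform signs, then*
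$$
\mathbb E\Big\|\sum_e\epsilon_eb_eY_e\Big\|^2\ \le\sum_{F\text{ 2-regular}}\ \prod_{e\in F}8b_e^2 .
$$

**Twin edges.** Give each edge $e$ a twin $e'$ with the same user and the same end clusters. Independently for each user, draw the ends of the twins uniformly without replacement from the prescribed clusters, avoiding the ends of that user's original edges. This is possible because $h=o(n)$. The ends of a user's edges and twins together form a uniform sample without replacement from the prescribed clusters. Therefore exchanging any set of edges with their twins preserves the joint law.

Let $A'=\sum_eY_{e'}$, with degrees $\deg'v$. Let $\mathbb E'$ denote expectation over the twins, given the original edges.

Fix distinct $v\in\mathcal V_i\cap\Lambda$ and $v'\in\mathcal V_j\cap\Lambda$. There are $A(\mathcal V_i,\mathcal V_j)$ oriented edges from $\mathcal V_i$ to $\mathcal V_j$. At most $2h(\deg v+\deg v')=O(dh)$ of them belong to a user with an edge at $v$ or $v'$, and their twins cannot equal $(v,v')$. Each of the other twins equals $(v,v')$ with probability $(1+O(h/n))/(n_in_j)$. Thus
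$$
\mathbb E'A'_{vv'}=M_{vv'}+O(dh/n^2).
$$
On the diagonal, $A'_{vv}=0$ and $M_{vv}=O(d/n)$. Bounding the norm by the largest absolute row sum and using (1), we get
$$
\|(\mathbb E'A'-M)_\Lambda\|=O(dh/n)=o(1). \tag{3}
$$

**Normalization.** Let $W$ be the diagonal matrix with entries $W_v=d+\deg v+\deg'v$, and put
$$
Z=\|W^{-1/2}(A-A')W^{-1/2}\|.
$$
Choose a unit vector $x$ supported on $\Lambda$, depending only on the original edges, with $|x^\top(A-M)x|=\|(A-M)_\Lambda\|$. By (3),
$$
\|(A-M)_\Lambda\|\le\big|\mathbb E'[x^\top(A-A')x]\big|+o(1)\le\mathbb E'[Z\,x^\top Wx]+o(1).
$$
Given the original edges, $\deg'v$ is a sum of independent Bernoulli variables with total mean $O(N/n)=O(d)$. Since $x$ is supported on $\Lambda$,
$$
\mathbb E'(x^\top Wx)^2\le\sum_vx_v^2\,\mathbb E'W_v^2=O(d^2).
$$
By Cauchy–Schwarz, it now suffices to prove $\mathbb EZ^2=O(1/d)$.

**Random signs.** Draw independent uniform signs $\epsilon_e$, and exchange $e$ with $e'$ whenever $\epsilon_e=-1$. This preserves the joint law, leaves $W$ unchanged, and turns $A-A'$ into $\sum_e\epsilon_e(Y_e-Y_{e'})$. The triangle inequality and the symmetry between edges and twins give
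$$
\mathbb EZ^2\le4\,\mathbb E\Big\|W^{-1/2}\Big(\sum_e\epsilon_eY_e\Big)W^{-1/2}\Big\|^2 .
$$
Fix a constant $\theta\in(0,1/4]$. For an edge $e$ with ends $v,v'$, put $b_e=\sqrt{\theta d/(W_vW_{v'})}$. Then
$$
\sum_{e\ni v}b_e^2\le\frac{\theta\deg v}{W_v}\le\frac14,\qquad b_e^2\le\frac\theta d .
$$
Apply Lemma 6 conditionally on the edges and twins. If $J_k$ is the number of 2-regular sets of $k$ original edges, this yields
$$
\theta d\;\mathbb EZ^2\le4\sum_{k\ge0}(8\theta/d)^k\,\mathbb EJ_k. \tag{4}
$$

**Counting cycles.** In a 2-regular set of $k$ edges, the $2k$ ends coincide in pairs. There are $\binom Nk$ choices of edges and $(2k-1)!!\le2^kk!$ pairings of their ends. Fix both, and reveal these ends one at a time. Given the earlier ones, each is uniform on at least $\min_in_i-2h\ge n/C_1$ items, for a constant $C_1$. So all $k$ coincidences occur with probability at most $(C_1/n)^k$. Since $N=O(nd)$, there is a constant $C_2$ such that
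$$
\mathbb EJ_k\le\binom Nk2^kk!\,(C_1/n)^k\le(C_2d)^k .
$$
For $\theta\le1/(16C_2)$, the sum in (4) is at most $2$. Hence $\mathbb EZ^2=O(1/d)$. ∎

### B.1. Proof of Lemma 6

Let $V$ be the vertex set and $H=\sum_e\epsilon_eb_eY_e$. For $U\subseteq V$, define the matching polynomial
$$
\mu_U(z)=\sum_P\prod_{e\in P}(-z^2b_e^2),
$$
where $P$ ranges over the matchings inside $U$, including the empty one.

**The matching polynomial has no small zeros.** We claim that, for $|z|\le1$ and $v\in U$,
$$
|\mu_U(z)|\ge\tfrac12|\mu_{U-v}(z)|>0. \tag{5}
$$
We use induction on $|U|$, starting from $\mu_\emptyset=1$. Sorting matchings by their edge at $v$ gives
$$
\mu_U=\mu_{U-v}-z^2\sum_{e=vv',\ v'\in U}b_e^2\,\mu_{U-v-v'}.
$$
By the induction hypothesis, the subtracted term has modulus at most $\frac14\cdot2|\mu_{U-v}|$. This proves (5).

**A large eigenvalue forces a large mean square.** By (5), the function
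$$
f(z)=\frac{\det(I-zH)}{\mu_V(z)}=1+\sum_{k\ge1}a_kz^k
$$
is holomorphic on a neighborhood of the closed unit disc. If $\zeta$ is an eigenvalue of $H$ with $|\zeta|>1$, then $f(1/\zeta)=0$. Cauchy–Schwarz gives
$$
1=\Big|\sum_{k\ge1}a_k\zeta^{-k}\Big|^2\le\frac{\sum_{k\ge1}|a_k|^2}{\zeta^2-1}.
$$
Whether or not such an eigenvalue exists, we conclude with Parseval's identity that
$$
\|H\|^2\le1+\sum_{k\ge1}|a_k|^2=\frac1{2\pi}\int_{|z|=1}|f(z)|^2\,|dz|. \tag{6}
$$

**The mean square is a sum over cycles.** Expand $\det(I-zH)$ over permutations, and expand each entry of $H$ over parallel edges. A transposition that uses the same edge $e$ twice contributes $-z^2b_e^2$. These transpositions form a matching. Every other nontrivial cycle of the permutation traces a cycle of the multigraph. Each cycle of the multigraph is traced in two directions, and so contributes $-2\prod z\epsilon_eb_e$, the product being over its edges. Therefore
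$$
f(z)=\sum_{F\text{ 2-regular}}(-2)^{\operatorname{cyc}(F)}\,\frac{\mu_{V\setminus V(F)}(z)}{\mu_V(z)}\prod_{e\in F}z\epsilon_eb_e,
$$
where $F$ has $\operatorname{cyc}(F)\le|F|/2$ cycles and covers a set $V(F)$ of $|F|$ vertices.

By (5), the ratio has modulus at most $2^{|F|}$. The products $\prod_{e\in F}\epsilon_e$ are orthonormal. For $|z|=1$ we thus have
$$
\mathbb E|f(z)|^2\le\sum_{F\text{ 2-regular}}2^{|F|}\,4^{|F|}\prod_{e\in F}b_e^2 .
$$
Taking expectations in (6) proves the lemma. ∎

## Appendix C. Proof of Proposition 4

Let $\nu_i$ be the column of $M_\Gamma$ shared by the items of $\mathcal V_i\cap\Gamma$, and put $\Delta=\min_{i\ne j}\|\nu_i-\nu_j\|$. Trimming removes $o(n)$ items, so Lemma 2 gives, for $i\ne j$,
$$
\|\nu_i-\nu_j\|^2\ge\Omega(n)\big[(\rho_{ii}-\rho_{ij})^2+(\rho_{jj}-\rho_{ij})^2\big]=\Omega(d^2/n).
$$
Consider the run with $t=\lfloor\sqrt{d\wedge\log n}\rfloor$, which tends to infinity. Its radius $r$ satisfies $r^2=t\tilde p/100=\Theta(td/n)$, so $r=o(\Delta)$.

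By Proposition 3 and Markov's inequality, w.h.p. $\|(A-M)_\Lambda\|^2\le d\sqrt t$. Also, w.h.p. $\Gamma\subseteq\Lambda$. The matrix $\hat A-M_\Gamma$ has rank at most $2K$, and $\|\hat A-A_\Gamma\|\le\|M_\Gamma-A_\Gamma\|$. Hence
$$
\sum_{v\in\Gamma}\|\hat A_v-\nu_{\sigma(v)}\|^2\le2K\|\hat A-M_\Gamma\|^2\le8K\|(A-M)_\Gamma\|^2=o(nr^2). \tag{7}
$$
The rest of the proof is deterministic.

**This run is cheap.** Let $I_i=\{v\in\mathcal V_i\cap\Gamma:\|\hat A_v-\nu_i\|\le r/2\}$. By (7), the number $n_0$ of items of $\Gamma$ outside these sets is $o(n)$. In particular, $|I_i|>2n_0$ for every $i$. The ball of any item of $I_i$ contains $I_i$. Since $r=o(\Delta)$, no ball meets two of these sets.

We claim that each of the $K$ greedy choices covers all but at most $n_0$ items of a previously untouched set $I_i$. Suppose this holds for the earlier choices. Then some $I_i$ is untouched, so some ball offers more than $2n_0$ new items. A ball that meets no untouched set offers at most $2n_0$. The chosen ball therefore meets an untouched set $I_i$, and $|T_k|\ge|I_i|$ by maximality. At most $n_0$ items of $T_k$ lie outside $I_i$, so $|I_i\setminus T_k|\le n_0$. This proves the claim.

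Each center is within $2r$ of every column used to compute it. By the claim, each $\nu_i$ is then within $5r/2$ of a center. So every item $v$, whether covered greedily or assigned afterwards, is within $\|\hat A_v-\nu_{\sigma(v)}\|+5r/2$ of its own center. By (7), the cost of the run is $O(nr^2)=o(n\Delta^2)$.

**The cheapest run is accurate.** Let $\xi_k$ and $\tau(v)$ be the centers and labels of the cheapest run. Its cost is also $o(n\Delta^2)$, so (7) gives
$$
\sum_{v\in\Gamma}\|\xi_{\tau(v)}-\nu_{\sigma(v)}\|^2=o(n\Delta^2).
$$
Thus all but $o(n)$ items satisfy $\|\xi_{\tau(v)}-\nu_{\sigma(v)}\|<\Delta/2$. Each of the $K$ disjoint open Euclidean balls of radius $\Delta/2$ around the $\nu_i$ therefore contains a center, and hence exactly one. Number the centers accordingly. Then $\tau(v)=\sigma(v)$ for all these items. ∎

## Appendix D. Proof of Proposition 5

Number the classes as in Proposition 4, and let $\mathcal E_t=\{v\in\mathcal V:v\notin\mathcal S^{(t)}_{\sigma(v)}\}$. Then w.h.p. $|\mathcal E_0|=o(n)$.

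**The scores have a margin.** By (2), $\mathbb E\sum_v(\deg v)^2=O(nd^2)$. The Cauchy–Schwarz and Markov inequalities give, w.h.p.,
$$
|A(\mathcal S_i,\mathcal S_j)-A(\mathcal V_i,\mathcal V_j)|\le2\sum_{v\in\mathcal E_0}\deg v\le2\Big(|\mathcal E_0|\sum_v(\deg v)^2\Big)^{1/2}=o(nd).
$$
Hence $m\hat p(i,j)=\lambda_{ij}+o(d)=\Theta(d)$ for $i,j\in[K]$. By (1), $\hat p(i,0)=1-o(1)$. It follows that, for $k\ne i$, the function $\mathcal L_i-\mathcal L_k$ is affine with slopes $O(1)$. At the point $x=(m\hat p(i,j))_{j\in[K]}$, its value is
$$
m\,\mathrm{KL}\big(\hat p(i,\cdot)\,\|\,\hat p(k,\cdot)\big)\ge\sum_{j=1}^K\Big(\sqrt{m\hat p(i,j)}-\sqrt{m\hat p(k,j)}\Big)^2=\Omega(d).
$$
The last step holds because, by Lemma 2, $|\lambda_{ij}-\lambda_{kj}|=\Omega(d)$ for $j=i$ or $j=k$. So there is a constant $\delta>0$ such that w.h.p., for all $i$ and $x$,
$$
\max_j|x_j-\lambda_{ij}|\le3\delta d\quad\Longrightarrow\quad\mathcal L_i(x)>\mathcal L_k(x)\ \text{ for all }k\ne i. \tag{8}
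$$

**Few items are near an atypical item.** Call $v$ *atypical* if $v\notin\Lambda$, or if $|A(v,\mathcal V_j)-\lambda_{\sigma(v)j}|>\delta d$ for some $j$. By Chernoff's bound and (2), this has probability at most $\exp(-\Omega(d))$. Let $\mathcal B$ consist of the atypical items and their neighbors. By Cauchy–Schwarz and (2), there is a constant $c>0$ such that, for large $n$,
$$
\mathbb E|\mathcal B|\le\sum_v\mathbb E\big[(1+\deg v)\mathbf 1_{\{v\text{ atypical}\}}\big]\le O(nd)\exp(-\Omega(d))\le n\exp(-2cd).
$$
Thus w.h.p. $|\mathcal B|\le\frac12n\exp(-cd)$. By Proposition 3, w.h.p. we also have $\|(A-M)_\Lambda\|^2\le\delta^2d^2/8$. From here on, we assume all these events and argue deterministically.

**The other errors contract.** Choose a constant $\delta'>0$ with $\delta'n\max_{i,j}\rho_{ij}\le\delta d$, and suppose that $|\mathcal E_{t-1}|\le\delta'n$. Let $y^j$ be the restriction to $\Lambda$ of $\mathbf 1_{\mathcal S_j^{(t-1)}}-\mathbf 1_{\mathcal V_j}$. These vectors have entries in $\{0,\pm1\}$ and are supported on $\mathcal E_{t-1}$. Each item lies in at most two of their supports. Therefore
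$$
\|M_\Lambda y^j\|_\infty\le\delta d,\qquad\sum_j\|y^j\|^2\le2|\mathcal E_{t-1}|.
$$
If $v\notin\mathcal B$, then $v$ and all its neighbors lie in $\Lambda$, so $A(v,\mathcal S_j^{(t-1)})=A(v,\mathcal V_j)+(A_\Lambda y^j)_v$. As $v$ is not atypical,
$$
|A(v,\mathcal S_j^{(t-1)})-\lambda_{\sigma(v)j}|\le2\delta d+\big|((A-M)_\Lambda y^j)_v\big|.
$$
By (8), such an item can belong to $\mathcal E_t$ only if the last term exceeds $\delta d$ for some $j$. Summing squares gives
$$
|\mathcal E_t|\le|\mathcal B|+\frac{\sum_j\|(A-M)_\Lambda y^j\|^2}{\delta^2d^2}\le|\mathcal B|+\frac14|\mathcal E_{t-1}|.
$$
Both $|\mathcal E_0|$ and $|\mathcal B|$ are $o(n)$, so the condition $|\mathcal E_t|\le\delta'n$ holds in every round by induction. After $T=\lfloor\log n\rfloor$ rounds,
$$
|\mathcal E_T|\le\tfrac43|\mathcal B|+4^{-T}n\le\tfrac43|\mathcal B|+\tfrac12
$$
for large $n$. Since $|\mathcal E_T|$ and $|\mathcal B|$ are integers, this implies $|\mathcal E_T|\le2|\mathcal B|\le n\exp(-cd)$. ∎
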